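# Rank-based concordance for zero-inflated data: A short proof of the representations and sharp bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Arends, Lyu, Mesfioui, Perrone and Trufin obtained representations and sharp bounds for Gini's gamma, Spearman's footrule and Spearman's rho when the margins are continuous apart from an atom at zero. Their proofs rest on a long case analysis. We give a short proof based on one observation: up to an additive constant, the concordance function is a weighted probability that one random pair exceeds the other in both coordinates. The weights are 1, 2 and 4. Each of their two main representations is then a sum of three terms, and the bounds reduce to three elementary integrals. We also prove their representation of Spearman's rho by a symmetry argument, and we point out some misprints in their statements. No earlier result on concordance with ties is used.

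## 1. Introduction

Insurance losses and rainfall amounts are often exactly zero and otherwise vary continuously. The ties at zero change both the form of a rank-based measure of association and the values it can take. An estimate of such a measure is therefore hard to interpret without knowing its attainable range.

Pimentel [8] and Pimentel et al. [9] decomposed Kendall's tau according to which variables vanish, and Denuit and Mesfioui [3] found its range. Arends et al. [1] extended this work to Gini's gamma, Spearman's footrule and Spearman's rho. Their main results, Theorems 3.1 and 3.2 of [1], represent the concordance of an arbitrary pair with the two Fréchet–Hoeffding bounds. Their proof conditions on the zero pattern of four variables, subdivides the resulting cases, and then cancels auxiliary probabilities.

For the sharp bounds, [1] adds further case distinctions and relies on a monotonicity theorem of Mesfioui and Tajar [5] and on the results of [3]. Its supplement contains other derivations, which evaluate general formulas from [5] and [6] term by term. The same authors treat Spearman's rho for count data by conditioning in [2]. We know of no other proofs.

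In this paper, we prove all five theorems of [1] for all values of the zero probabilities. The idea is to shift each sign in the concordance function so that it vanishes unless one variable strictly exceeds the other. The auxiliary probabilities of [1] then never appear, and monotonicity is immediate. The concordance between the two Fréchet–Hoeffding bounds, which takes three separate cases in [1], becomes a single integral.

Section 2 fixes the notation and Section 3 states the results. Section 4 gives two examples showing that the misprints in [1] must be corrected. Section 5 concludes, and the proofs are in the Appendix.

## 2. Background

Let $(X,Y)$ be a pair of nonnegative random variables with joint distribution function $J$. Its margins $F$ and $G$ have masses $p_1,p_2\in[0,1]$ at zero and no other atoms. We write
$$q_i=1-p_i,\qquad x_+=\max\{x,0\},\qquad d=(p_1+p_2-1)_+ .$$
All joint distributions below have margins $F$ and $G$. Three of them are
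$$M(x,y)=\min\{F(x),G(y)\},\qquad W(x,y)=(F(x)+G(y)-1)_+,\qquad \Pi(x,y)=F(x)G(y).$$
The Fréchet–Hoeffding inequalities state that $W\le J\le M$ for every $J$ [7].

Let $(X_\star,Y_\star)$ have distribution $J_\star$ and be independent of $(X,Y)$. Put $s_X=\operatorname{sign}(X-X_\star)$ and $s_Y=\operatorname{sign}(Y-Y_\star)$, with $\operatorname{sign}0=0$. The concordance function is the probability of concordance minus that of discordance. In its classical sign form [4, 10], it reads
$$Q(J,J_\star)=\mathbb E[s_Xs_Y]=Q(J_\star,J).\tag{1}$$
Following [1], Gini's gamma, Spearman's footrule and Spearman's rho are
$$\begin{gathered}\gamma=Q(J,M)+Q(J,W)-Q(\Pi,M)-Q(\Pi,W),\\ \phi=\tfrac32\,[Q(J,M)-Q(\Pi,M)],\qquad \rho=3Q(J,\Pi).\end{gathered}\tag{2}$$

Let $F^{-1}(u)=\inf\{x\ge0:F(x)\ge u\}$. Then $F^{-1}(u)>x$ exactly when $u>F(x)$, for $x\geq 0$. Since the only atom is at zero,
$$F(F^{-1}(t))=\max\{t,p_1\},\qquad F^{-1}(u)>F^{-1}(t)\iff u>\max\{t,p_1\},\tag{3}$$
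and likewise for $G$. If $U$ is uniform on $(0,1)$, then $(F^{-1}(U),G^{-1}(U))$ has distribution $M$ and $(F^{-1}(U),G^{-1}(1-U))$ has distribution $W$.

To state the formulas of [1], define for $a,b\in\{0,1\}$ the events
$$K_{ab}=\{\operatorname{sign}X=a,\ \operatorname{sign}Y=b\},\qquad K^\star_{ab}=\{\operatorname{sign}X_\star=a,\ \operatorname{sign}Y_\star=b\},$$
and let $H=\{X>X_\star,\ Y>Y_\star\}$. Set $p_{ab}=P(K_{ab})$ and
$$\begin{aligned}
\pi_{1,J_\star}&=P(X>X_\star\mid K_{11}\cap K^\star_{11}), & \pi_{2,J_\star}&=P(Y>Y_\star\mid K_{11}\cap K^\star_{11}),\\
\pi_{3,J_\star}&=P(Y>Y_\star\mid K_{11}\cap K^\star_{01}), & \pi_{4,J_\star}&=P(X>X_\star\mid K_{11}\cap K^\star_{10}).
\end{aligned}$$
The positive values are divided into regions in three ways:

- (I) $0<x\le F^{-1}(p_2)$ and (II) $x>F^{-1}(p_2)$;
- (I′) $0<x\le F^{-1}(q_2)$ and (II′) $x>F^{-1}(q_2)$;
- (B) $0<y\le G^{-1}(q_1)$ and (A) $y>G^{-1}(q_1)$.

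A superscript on $K$, $p$ or $\pi$ restricts the unstarred event $K_{ab}$ to the regions named. For example, $p_{11}^{\rm(AI')}$ is the probability that $X$ is in (I′) and $Y$ is in (A). A conditional quantity given a null event may be assigned any value, since its coefficient is always zero.

## 3. Results

### 3.1. Gini's gamma and Spearman's footrule under zero inflation

Write $\xi=\operatorname{sign}X_\star$ and $\eta=\operatorname{sign}Y_\star$. Our starting point, proved in Lemma A.1, is the identity
$$Q(J,J_\star)=\mathbb E\big[(1+\xi)(1+\eta)\mathbf 1_H\big]-c(J_\star),\tag{4}$$
where $c(J_\star)$ does not depend on $J$.

For continuous margins, this is the classical formula $Q=4P(H)-1$ [7, Chapter 5]. Its closest relative with ties is the four-term formula of [5], which amounts to expanding $(s_X+1)(s_Y+1)$. We expand $(s_X+\xi)(s_Y+\eta)$ instead, so that only the event $H$ remains.

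Under $M$ or $W$, the pair $(\xi,\eta)$ takes at most three values. Writing out these three terms gives the two main theorems, which we number as in [1].

**Theorem 3.1.** *If $p_1\le p_2$, then*
$$\begin{aligned}Q(J,M)={}&q_2\,p_{11}^{\rm(II)}(4C_M-1)+(p_2-p_1)\,p_{11}^{\rm(I)}\big(2\pi_{4,M}^{\rm(I)}-1\big)\\&+q_2\big(p_{00}+p_{10}^{\rm(I)}\big)+p_1p_{11}+(p_2-p_1)\big(p_{11}^{\rm(II)}-p_{01}\big),\end{aligned}\tag{5}$$
*where $C_M=P(H\mid K_{11}^{\rm(II)}\cap K^\star_{11})$ with $J_\star=M$.*

*Proof.* See Appendix A.1.1. ∎

The case $p_1>p_2$ follows by exchanging the coordinates.

**Theorem 3.2.** *If $p_1+p_2\le1$, then*
$$Q(J,W)=(1-p_1-p_2)\big(4p_{11}^{\rm(BI')}C_W-1+4D_1\big)+2D_2-p_1q_1-p_2q_2,\tag{6}$$
*where $C_W=P(H\mid K_{11}^{\rm(BI')}\cap K^\star_{11})$ with $J_\star=W$, and*
$$\begin{aligned}D_1&=p_{11}^{\rm(AI')}\pi_{1,W}^{\rm(AI')}+p_{11}^{\rm(BII')}\pi_{2,W}^{\rm(BII')}+p_{11}^{\rm(AII')},\\ D_2&=p_1\,p_{11}^{\rm(A)}\pi_{3,W}^{\rm(A)}+p_2\,p_{11}^{\rm(II')}\pi_{4,W}^{\rm(II')}.\end{aligned}$$
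*If $p_1+p_2>1$, then*
$$Q(J,W)=p_{11}q_2(2\pi_{3,W}-1)+p_{11}q_1(2\pi_{4,W}-1)+p_{11}d-p_{01}q_1-p_{10}q_2.\tag{7}$$

*Proof.* See Appendix A.1.2. ∎

Equations (5)–(7) are the formulas reached at the end of the proofs in [1]. The statements in the main text of [1] differ from them by the following misprints.

- In (5), the factor $p_{11}^{\rm(I)}$ is missing, and $C_M$ is conditioned on (I) in place of (II).
- In (6), the factor $p_{11}^{\rm(BI')}$ stands outside the bracket, and $D_2$ lacks $\pi_{3,W}^{\rm(A)}$.
- In (7), the second term lacks the factor $q_1$.
- The conditioning on $K^\star_{11}$ is omitted from $C_M$ and $C_W$.

### 3.2. Spearman's rho under zero inflation

Let $(X_i,Y_i)$, $i=1,2,3$, be independent copies of $(X,Y)$. For $a,b\in\{0,1\}$, define
$$\begin{gathered}S_{ab}=\{X_1,Y_1,X_2,Y_3>0,\ \operatorname{sign}X_3=a,\ \operatorname{sign}Y_2=b\},\\ Q(J,\Pi)_{ab}=\mathbb E[\operatorname{sign}(X_1-X_2)\operatorname{sign}(Y_1-Y_3)\mid S_{ab}].\end{gathered}$$
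This order of $a$ and $b$ is the one used in [2] and in the appendix of [1]. The statement in [1] interchanges them.

**Theorem 3.3.** *For every $J$,*
$$\begin{aligned}\rho={}&3p_{11}^3Q(J,\Pi)_{11}+3p_{11}^2p_{10}Q(J,\Pi)_{10}+3p_{11}^2p_{01}Q(J,\Pi)_{01}+3p_{11}p_{10}p_{01}Q(J,\Pi)_{00}\\&+3p_{11}\{p_{10}(2\pi_{4,J}-1)+p_{01}(2\pi_{3,J}-1)\}+3(p_{11}p_{00}-p_{10}p_{01}).\end{aligned}\tag{8}$$

*Proof.* See Appendix A.1.3. ∎

The proof puts the zero/positive decomposition of [8, 9] into algebraic form. Similar expansions of signs into indicators are used for truncated Gaussian copula models in [11].

### 3.3. Best-possible bounds

Let $m=\max\{p_1,p_2\}$ and $\ell=\min\{p_1,p_2\}$. The extrema below are taken over all $J$ with margins $F$ and $G$. Each maximum is attained at $M$ and each minimum at $W$.

**Theorem 3.4.** *The extreme values of Gini's gamma are*
$$\gamma_{\max}=\begin{cases}\frac23+\frac13m(3-6m+m^2),&p_1+p_2\ge1,\\ 1-m^2-\frac13\ell^3,&p_1+p_2<1,\end{cases}$$
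$$\gamma_{\min}=\begin{cases}(p_1+p_2+\ell-2)(1-m)-\frac13(1-m^3),&p_1+p_2\ge1,\\ (1-p_1-p_2)^2-2q_1q_2-\frac13\ell^3,&p_1+p_2<1.\end{cases}$$
*Those of Spearman's footrule are*
$$\phi_{\max}=1-\tfrac32m^2+\tfrac12m^3,\qquad \phi_{\min}=\tfrac32d(1-m)-\tfrac12(1-m^3).$$

*Proof.* See Appendix A.2. ∎

**Theorem 3.5.** *The extreme values of Spearman's rho are*
$$\rho_{\max}=1-m^3,\qquad \rho_{\min}=\begin{cases}p_1^3+p_2^3-1,&p_1+p_2\le1,\\ -3q_1q_2,&p_1+p_2>1.\end{cases}$$

*Proof.* See Appendix A.2. ∎

Both theorems follow directly from (4), without using Theorems 3.1–3.3.

## 4. Examples

We compare the representations with two values computed independently of them in the Appendix: $Q(W,M)=(1-m)d$ and $Q(W,W)=p_1^2+p_2^2-d^2-1$.

First let $p_1=\frac16$, $p_2=\frac23$ and $J=W$. Then
$$p_{11}=p_{11}^{\rm(I)}=p_{11}^{\rm(BI')}=p_{01}=\pi_{4,M}^{\rm(I)}=\tfrac16,\qquad p_{10}^{\rm(I)}=\tfrac13,$$
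while $p_{00}$, $p_{11}^{\rm(II)}$, $C_W$, $D_1$ and $D_2$ vanish. Equations (5) and (6) give the correct values $0$ and $-\frac{19}{36}$. The printed statements in [1] give $-\frac5{18}$ and $-\frac7{18}$.

Next let $p_1=\frac12$, $p_2=\frac23$ and $J=M$. Then $p_{11}=\frac13$, $p_{10}=\frac16$, $p_{01}=0$, $\pi_{3,W}=\frac12$ and $\pi_{4,W}=\frac23$. Equation (7) gives the correct value $\frac1{18}$, and the printed statement gives $\frac19$.

## 5. Conclusions

The main representations of [1], its sharp bounds, and the monotonicity behind those bounds all follow from (4). That identity holds because ties occur only at the smallest possible value. For count data, ties also occur at positive values, so (4) would need additional terms.

## References

[1] J. Arends, G. Lyu, M. Mesfioui, E. Perrone and J. Trufin. Rank-based concordance for zero-inflated data: New representations, estimators, and sharp bounds. arXiv:2510.16504, 2025.

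[2] J. Arends, G. Lyu, M. Mesfioui, E. Perrone and J. Trufin. Spearman's rho for zero-inflated count data: formulation and attainable bounds. arXiv:2503.13148, 2025.

[3] M. Denuit and M. Mesfioui. Bounds on Kendall's tau for zero-inflated continuous variables. *Statistics & Probability Letters*, 126:173–178, 2017.

[4] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19:293–325, 1948.

[5] M. Mesfioui and A. Tajar. On the properties of some nonparametric concordance measures in the discrete case. *Journal of Nonparametric Statistics*, 17:541–554, 2005.

[6] M. Mesfioui, J. Trufin and P. Zuyderhoff. Bounds on Spearman's rho when at least one random variable is discrete. *European Actuarial Journal*, 12:321–348, 2022.

[7] R. B. Nelsen. *An Introduction to Copulas*. Springer, second edition, 2006.

[8] R. S. Pimentel. *Kendall's Tau and Spearman's Rho for Zero-Inflated Data*. PhD thesis, Western Michigan University, 2009.

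[9] R. S. Pimentel, M. Niewiadomska-Bugaj and J.-C. Wang. Association of zero-inflated continuous variables. *Statistics & Probability Letters*, 96:61–67, 2015.

[10] M.-O. Pohle, J.-L. Wermuth and C. H. Weiß. Asymptotic inference for rank correlations. arXiv:2512.14609, 2025.

[11] G. Yoon, R. J. Carroll and I. Gaynanova. Sparse semiparametric canonical correlation analysis for data of mixed types. arXiv:1807.05274, 2018.

[12] G. Yoon, C. L. Müller and I. Gaynanova. Fast computation of latent correlations. arXiv:2006.13875, 2020.

## Appendix: Proofs of the results

### A.1. Proof of Theorems 3.1, 3.2 and 3.3

When $J_\star$ is $M$ or $W$, we generate $(X_\star,Y_\star)$ from a uniform variable $U_\star$ as in Section 2. Table 1 lists the possibilities and is read off from (3). This description of the supports goes back to [3].

**Table 1.** The starred pair when $U_\star=t$. The rows for $M$ assume $p_1\le p_2$, and those for $W$ assume $p_1+p_2\le1$.

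| $J_\star$ | Range of $t$ | $X_\star$ | $Y_\star$ | $(F(X_\star),G(Y_\star))$ | $(1+\xi)(1+\eta)$ |
|---|---|---|---|---|---|
| $M$ | $(0,p_1)$ | $0$ | $0$ | $(p_1,p_2)$ | 1 |
| $M$ | $(p_1,p_2)$ | in (I) | $0$ | $(t,p_2)$ | 2 |
| $M$ | $(p_2,1)$ | in (II) | positive | $(t,t)$ | 4 |
| $W$ | $(0,p_1)$ | $0$ | in (A) | $(p_1,1-t)$ | 2 |
| $W$ | $(p_1,q_2)$ | in (I′) | in (B) | $(t,1-t)$ | 4 |
| $W$ | $(q_2,1)$ | in (II′) | $0$ | $(t,p_2)$ | 2 |

Let $\bar J(x,y)=P(X>x,Y>y)=1-F(x)-G(y)+J(x,y)$, and define
$$R(J,J_\star)=\mathbb E\big[(1+\xi)(1+\eta)\mathbf 1_H\big]=\mathbb E\big[(1+\xi)(1+\eta)\bar J(X_\star,Y_\star)\big].\tag{9}$$

**Lemma A.1.** *We have $Q(J,J_\star)=R(J,J_\star)-c(J_\star)$, where $c(J_\star)$ does not depend on $J$. Moreover,*
$$c(\Pi)=q_1q_2,\qquad c(W)=1-p_1^2-p_2^2+d^2,\qquad c(M)=(1-m)(1-p_1-p_2).$$
*In particular, $c(W)=2q_1q_2$ when $p_1+p_2\ge1$.*

*Proof.* Almost surely,
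$$s_X+\xi=(1+\xi)\mathbf 1\{X>X_\star\}.$$
Indeed, if $X_\star=0$, both sides equal $\mathbf 1\{X>0\}$. If $X_\star>0$, a tie has probability zero, so both sides equal $2\cdot\mathbf 1\{X>X_\star\}$. Multiplying by the same identity for $Y$ and taking expectations gives $Q=R-c$, with
$$c=\mathbb E[s_X\eta]+\mathbb E[s_Y\xi]+\mathbb E[\xi\eta].$$
No term of $c$ involves both $X$ and $Y$. Since the margins are fixed, $c$ does not depend on $J$.

For $J_\star=\Pi$, the sign $s_X$ has mean zero and is independent of $\eta$, and likewise for $s_Y$ and $\xi$. Hence $c(\Pi)=q_1q_2$. For the other two constants we are free to take $J=J_\star$, generating the two pairs from independent uniforms $U$ and $U_\star$.

Under $W$, the product $s_Xs_Y$ is $0$ if $U,U_\star$ both lie in $[0,p_1]$ or both lie in $[q_2,1]$. Otherwise it is $-1$ almost surely. The two intervals overlap in length $d$, so
$$Q(W,W)=-(1-p_1^2-p_2^2+d^2).\tag{10}$$
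The event $H$ would require both $U>U_\star$ and $U<U_\star$. Thus $R(W,W)=0$ and $c(W)=-Q(W,W)$.

Under $M$, assume by symmetry that $p_1\le p_2$. Almost surely, $s_Xs_Y$ is $1$ if $\max\{U,U_\star\}>p_2$ and $0$ otherwise, so
$$Q(M,M)=1-p_2^2.\tag{11}$$
Since $\bar M=1-\max\{F,G\}$, Table 1 gives
$$R(M,M)=p_1q_2+2(p_2-p_1)q_2+4\cdot\tfrac12q_2^2=q_2(2-p_1).$$
Subtracting (11) yields $c(M)=q_2(1-p_1-p_2)$. ∎

Equations (10) and (11) recover the bounds on Kendall's tau from [3]. A sample version of this count of ties appears in [12, Section S.3].

#### A.1.1. Proof of Theorem 3.1

Note that $H\subseteq K_{11}$, and consider the three rows for $M$ in Table 1.

- In the first row, $H$ holds on all of $K_{11}$.
- In the second, $H$ holds on all of $K_{11}^{\rm(II)}$, and it holds on $K_{11}^{\rm(I)}$ exactly when $X>X_\star$.
- In the third, $H$ can hold only on $K_{11}^{\rm(II)}$.

The two pairs are independent, so
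$$R(J,M)=p_1p_{11}+2(p_2-p_1)\big(p_{11}^{\rm(II)}+p_{11}^{\rm(I)}\pi_{4,M}^{\rm(I)}\big)+4q_2\,p_{11}^{\rm(II)}C_M .$$
The right side of (5) minus this expression is
$$q_2\big(p_{00}+p_{10}^{\rm(I)}-p_{11}^{\rm(II)}\big)-(p_2-p_1)(p_{11}+p_{01}).$$
Here $p_{11}+p_{01}=q_2$. Adding and subtracting $p_{10}^{\rm(II)}$ shows that the first bracket is $P(Y=0)-P(X\text{ in (II)})=p_2-q_2$. The difference is therefore $q_2(p_1-q_2)=-c(M)$, and Lemma A.1 gives (5). ∎

#### A.1.2. Proof of Theorem 3.2

Let $p_1+p_2\le1$, and consider the three rows for $W$ in Table 1.

- In the first row, $H$ means that $K_{11}^{\rm(A)}$ occurs and $Y>Y_\star$.
- In the second, $X>X_\star$ is automatic when $X$ is in (II′), and $Y>Y_\star$ is automatic when $Y$ is in (A). So $H$ has conditional probability $p_{11}^{\rm(BI')}C_W+D_1$.
- In the third, $H$ means that $K_{11}^{\rm(II')}$ occurs and $X>X_\star$.

The first and third rows together contribute $2D_2$, so
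$$R(J,W)=4(1-p_1-p_2)\big(p_{11}^{\rm(BI')}C_W+D_1\big)+2D_2 .$$
Subtracting $c(W)=(1-p_1-p_2)+p_1q_1+p_2q_2$ gives (6).

Now let $p_1+p_2>1$. The events $K^\star_{01}$, $K^\star_{00}$ and $K^\star_{10}$ correspond to $U_\star$ in $(0,q_2)$, $(q_2,p_1)$ and $(p_1,1)$. Hence
$$R(J,W)=p_{11}\,(2q_2\pi_{3,W}+d+2q_1\pi_{4,W}).$$
Subtracting $c(W)=2q_1q_2=q_1(p_{11}+p_{01})+q_2(p_{11}+p_{10})$ gives (7). ∎

#### A.1.3. Proof of Theorem 3.3

Put $\xi_i=\operatorname{sign}X_i$, $\eta_i=\operatorname{sign}Y_i$ and
$$\alpha=\xi_1\xi_2\operatorname{sign}(X_1-X_2),\qquad \beta=\eta_1\eta_3\operatorname{sign}(Y_1-Y_3).$$
Then $\operatorname{sign}(X_1-X_2)=\alpha+\xi_1-\xi_2$ and $\operatorname{sign}(Y_1-Y_3)=\beta+\eta_1-\eta_3$. Since $(X_2,Y_3)$ has distribution $\Pi$,
$$\rho/3=\mathbb E[\alpha\beta]+\mathbb E[\alpha(\eta_1-\eta_3)]+\mathbb E[\beta(\xi_1-\xi_2)]+\mathbb E[(\xi_1-\xi_2)(\eta_1-\eta_3)].$$
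The first term is $\sum_{a,b}P(S_{ab})Q(J,\Pi)_{ab}$, where $P(S_{ab})=p_{11}p_{1b}p_{a1}$. The last is $\operatorname{Cov}(\xi_1,\eta_1)=p_{11}p_{00}-p_{10}p_{01}$.

Exchanging copies 1 and 2 reverses the sign of $\alpha$ and preserves $\eta_3$ and $\eta_1\eta_2$. Thus $\mathbb E[\alpha\eta_3]=\mathbb E[\alpha\eta_1\eta_2]=0$, and the second term equals
$$\mathbb E[\alpha\eta_1(1-\eta_2)]=p_{11}p_{10}(2\pi_{4,J}-1).$$
Exchanging copies 1 and 3 shows in the same way that the third term is $p_{11}p_{01}(2\pi_{3,J}-1)$. Adding the four terms gives (8). ∎

### A.2. Proof of Theorems 3.4 and 3.5

The weights in (9) are positive and $\bar W\le\bar J\le\bar M$. By Lemma A.1,
$$Q(W,J_\star)\le Q(J,J_\star)\le Q(M,J_\star).$$
So each measure in (2) is smallest at $W$ and largest at $M$. By symmetry, assume $p_1\le p_2$. In view of (10) and (11), three values of $Q$ remain, and we compute them from (9) and Table 1.

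*The value $Q(W,M)$.* We have $\bar W=(1-F-G)_+$. Put $r=(1-p_1-p_2)_+$. The substitutions $z=t+p_2$ and $z=2t$ join the two integrals below into one:
$$\begin{aligned}R(W,M)&=p_1r+2\int_{p_1}^{p_2}(1-t-p_2)_+\,dt+4\int_{p_2}^1(1-2t)_+\,dt\\&=p_1r+2\int_{p_1+p_2}^2(1-z)_+\,dz=p_1r+r^2=q_2r.\end{aligned}$$
Since $c(M)=q_2(r-d)$, we obtain
$$Q(W,M)=q_2d.\tag{12}$$

*The value $Q(\Pi,M)$.* We have $\bar\Pi=(1-F)(1-G)$, so
$$R(\Pi,M)=p_1q_1q_2+2q_2\int_{p_1}^{p_2}(1-t)\,dt+4\int_{p_2}^1(1-t)^2\,dt=q_1q_2+\tfrac13q_2^3 .$$
Since $c(M)=q_1q_2-p_2q_2$, we obtain
$$Q(\Pi,M)=p_2q_2+\tfrac13q_2^3=\tfrac13(1-p_2^3).\tag{13}$$

*The value $Q(\Pi,W)$.* If $p_1+p_2\ge1$, then $\bar W$ vanishes on $[0,\infty)^2$, so $Q(W,\Pi)=-c(\Pi)$. If $p_1+p_2\le1$, then
$$R(\Pi,W)=q_1p_1^2+4\int_{p_1}^{q_2}t(1-t)\,dt+q_2p_2^2=\tfrac23+\sum_{i=1}^2\big(\tfrac13p_i^3-p_i^2\big),$$
from which we subtract $c(W)=1-p_1^2-p_2^2$. Thus
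$$Q(\Pi,W)=\begin{cases}\frac13(p_1^3+p_2^3-1),&p_1+p_2\le1,\\ -q_1q_2,&p_1+p_2\ge1.\end{cases}\tag{14}$$

Multiplying (13) and (14) by 3 proves Theorem 3.5. Inserting (10)–(14) into (2) gives
$$\phi_{\max}=\tfrac32(1-p_2^2)-\tfrac12(1-p_2^3),\qquad \phi_{\min}=\tfrac32q_2d-\tfrac12(1-p_2^3).$$
For $p_1+p_2<1$, it gives
$$\gamma_{\max}=1-p_2^2-\tfrac13p_1^3,\qquad \gamma_{\min}=p_1^2+p_2^2-1-\tfrac13p_1^3,$$
where $p_1^2+p_2^2-1=(1-p_1-p_2)^2-2q_1q_2$. For $p_1+p_2\ge1$, it gives
$$\gamma_{\max}=1-p_2^2+q_2(d+q_1)-\tfrac13(1-p_2^3),\qquad \gamma_{\min}=q_2(d-q_1)-\tfrac13(1-p_2^3),$$
where $d+q_1=p_2$ and $d-q_1=2p_1+p_2-2$. With $\ell=p_1$ and $m=p_2$, these are the expressions in Theorem 3.4. ∎
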